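\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bbeta}{\bm{\beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large\bf A short proof of the validity of\\
wild bootstrap logrank tests for superiority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ditzhaus and Pauly (2018) combined several weighted logrank statistics into a
one-sided wild bootstrap test. Their main result says that the bootstrap
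reproduces the null limit of the statistic, and that the test keeps the power of
its unconditional counterpart under fixed and local alternatives. We give a short,
self-contained proof. One mean-square identity reduces both the statistic and its
bootstrap version to sums of independent terms, so that the classical central limit
theorem suffices. The multipliers need only two moments and the weights need only
be continuous. We also prove the accompanying admissibility claim for equal
censoring. For unequal censoring we show that this claim is false as stated and
prove a corrected version.
\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted logrank tests are the standard tool for deciding from right-censored data
whether one treatment prolongs survival compared with another \citep{Gill,FH}. Each
weight targets one shape of the hazard ratio. To cover several shapes at once,
\citet{Brendel} used a cone projection in the spirit of \citet{BN}, and \citet{DP},
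henceforth DP, calibrated the resulting statistic by the wild bootstrap. The main
result of DP, their Theorems~5 and~6, is that this calibration is asymptotically
correct and costs no power. (All numbers refer to the arXiv version.) Its proof has
three layers.
\begin{enumerate}
\item[1.] The null limit of the statistic is taken from \citet{Brendel} and
ultimately from martingale central limit theory. The regularity of the limit law,
which has an atom at zero, is a further imported lemma.
\item[2.] The bootstrap statistic gets a separate limit theorem. It is proved given
the data, along almost surely convergent subsequences, by the Lindeberg--Feller
theorem, under the null as well as under fixed alternatives.
\item[3.] The power statements use results of \citet{JP} on resampling tests, a
likelihood expansion from \citet{DF}, Le Cam's theory of limit experiments and
Stein's admissibility theorem.
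\end{enumerate}
The later general theory of \citet{Dietrich} treats counting process statistics
and their wild bootstrap versions in parallel. It rests on Rebolledo's theorem and
assumes a finite time window, uniformly convergent integrands and multipliers with
four moments.

In this note one estimate replaces the two limit theorems. Suppose that the random
integrand of the logrank statistic is exchanged for its deterministic limit. Under
the null, the statistic and its bootstrap version then incur \emph{exactly the same}
mean-square error. This error involves a bounded quantity evaluated at a single
subject per group, so it vanishes by bounded convergence. The right tail of the
time axis needs no separate treatment. What remains is a sum of independent vectors,
identically distributed within each group. Two further observations shorten the
argument: taking a signed square root removes the atom of the limit law, and under
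fixed alternatives a second moment bound makes a bootstrap limit theorem
unnecessary. Apart from basic facts on weak convergence, we use only the law of
large numbers, the Glivenko--Cantelli theorem and the central limit theorem for
i.i.d.\ vectors.

The individual tools are known, and our contribution is the way they are combined.
The variance formula of Lemma~\ref{lem:iso} is the usual martingale isometry
\citep{Gill,FH}. Representations of logrank-type scores by independent terms, and
their use with multipliers, appear in \citet{LinWei}, \citet{LWY} and \citet{KL}.
Deriving conditional convergence from two resampled copies is due to
\citet{Hoeffding}; see \citet{BK} for a general account. The variational formula
in Lemma~\ref{lem:root} is from \citet{BN}, and the Kaplan--Meier step in
Lemma~\ref{lem:plug} follows DP. For local alternatives we use the arguments behind
Le Cam's first and third lemmas and the half-space argument of \citet{Birnbaum} and
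\citet{Stein}. We prove what we need of each.

One claim of DP cannot be proved as printed. Their Theorem~4 on admissibility, and
hence the last sentence of their Theorem~6(b), can fail when the censoring
distributions differ. We prove a version that holds for arbitrary censoring and
contains their statement when the censoring is equal.

Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:asy} states the
results and Section~\ref{sec:ex} gives the counterexample. The proofs are collected
in the appendix.

\section{Two-sample survival set-up}\label{sec:setup}

Subject $i=1,\dots,n_j$ of group $j=1,2$ has a survival time $T_{j,i}\sim F_j$ and
a censoring time $C_{j,i}\sim G_j$. These variables are independent and
non-negative, with continuous distribution functions. The data are
$X_{j,i}=\min(T_{j,i},C_{j,i})$ and $\delta_{j,i}=\ind\{T_{j,i}\le C_{j,i}\}$.
Almost surely there are no ties. The null hypothesis is $H_=:F_1=F_2$, and $F_0$
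then denotes the common distribution function. Write $A_j=-\log(1-F_j)$ and
$\bar G_j=1-G_j$, and put
\[
n=n_1+n_2,\qquad \lambda_n=\Bigl(\frac{n}{n_1n_2}\Bigr)^{1/2},\qquad z_1=1,\qquad z_2=0 .
\]
Let $N_{j,i}(t)=\delta_{j,i}\ind\{X_{j,i}\le t\}$ and
$Y_{j,i}(t)=\ind\{X_{j,i}\ge t\}$, with sums $N=\sum_{j,i}N_{j,i}$,
$Y_j=\sum_iY_{j,i}$ and $Y=Y_1+Y_2$. The share of group~1 in the risk set is
$\widehat p=Y_1/Y$, where $0/0=0$. The pooled Kaplan--Meier estimator $\widehat F$
satisfies $1-\widehat F(t)=\prod_{X_{j,i}\le t}\{1-\delta_{j,i}/Y(X_{j,i})\}$.

Fix a vector $\bw=(w_1,\dots,w_m)^T$ of continuous real functions on $[0,1]$ and a
level $\alpha\in(0,1/2)$. We work under the assumptions of DP:
\begin{enumerate}
\item[(A1)] $n_j/n\to\kappa_j\in(0,1)$ as $n\to\infty$, for $j=1,2$.
\item[(A2)] The functions $w_1,\dots,w_m$ are linearly independent on every interval
$[0,\varepsilon]$, $0<\varepsilon<1$.
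\item[(A3)] Some $t$ satisfies $F_1(t)+F_2(t)>0$ and $(1-F_j(t))\bar G_j(t)>0$ for
$j=1,2$.
\end{enumerate}
Here (A3) restates their condition that excludes purely censored data.

\section{Asymptotics of projection-type tests}\label{sec:asy}

\subsection{The combined logrank statistic}

With $\widehat\bw(t)=\bw(\widehat F(t-))$ define
\[
\widehat\bh_j=(z_j-\widehat p)\,\widehat\bw,\qquad
\widehat\bV=\widehat p\,(1-\widehat p)\,\widehat\bw\widehat\bw^T .
\]
Written as sums over subjects, the vector of weighted logrank statistics and its
covariance estimator are
\[
\bT_n=\lambda_n\sum_{j,i}\delta_{j,i}\widehat\bh_j(X_{j,i}),\qquad
\widehat\bS_n=\lambda_n^2\sum_{j,i}\delta_{j,i}\widehat\bV(X_{j,i}).
\]
The test statistic is $S_n=s(\bT_n,\widehat\bS_n)$, where
\begin{equation}\label{eq:s}
s(\bx,\bG)=\max\bigl\{0,\ \bx_J^T\bG_J^-\bx_J:\ \emptyset\ne J\subset\{1,\dots,m\},\
\bG_J^-\bx_J\ge0\bigr\}.
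\end{equation}
The index $J$ selects a subvector or a principal submatrix, $\bG_J^-$ is the
Moore--Penrose inverse of $\bG_J$, and inequalities are componentwise. The null
limit of $S_n$ will be $S=s(\bT,\bS)$, where $\bT\sim N(\mathbf 0,\bS)$ and
\begin{equation}\label{eq:Sigma0}
\bS=\int\bw(F_0)\bw(F_0)^T\psi\dd F_0,\qquad
\psi=\frac{\bar G_1\bar G_2}{\kappa_1\bar G_1+\kappa_2\bar G_2}.
\end{equation}
The unconditional test is $\phi_n=\ind\{S_n>q\}$, with $q$ the
$(1-\alpha)$-quantile of $S$.

\subsection{Wild bootstrap}

Since $q$ is unknown, it is estimated by resampling. Let $\xi_{j,i}$ be i.i.d.\
multipliers with mean $0$ and variance $1$, independent of the data. Put
\[
\bT_n^*=\lambda_n\sum_{j,i}\xi_{j,i}\delta_{j,i}\widehat\bh_j(X_{j,i}),\qquad
\widehat\bS_n^*=\lambda_n^2\sum_{j,i}\xi_{j,i}^2\delta_{j,i}\widehat\bV(X_{j,i}),\qquad
S_n^*=s(\bT_n^*,\widehat\bS_n^*).
\]
These are the quantities that DP mark with a superscript $G$. The bootstrap test is
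$\phi_n^*=\ind\{S_n>q_n^*\}$, where $q_n^*$ is the conditional
$(1-\alpha)$-quantile of $S_n^*$ given the data. The first theorem contains
Theorem~5 of DP and the null limit on which it depends.

\begin{theorem}[Validity under the null]\label{th:null}
Under $H_=$, the matrix $\bS$ is positive definite, $S_n\to S$ in distribution, and
\begin{equation}\label{eq:main}
\sup_{x\ge0}\bigl|P(S_n^*\le x\mid\text{\rm data})-P(S\le x)\bigr|\to0
\quad\text{in probability.}
\end{equation}
Moreover, $E|\phi_n^*-\phi_n|\to0$, and both $E\phi_n$ and $E\phi_n^*$ tend to
$\alpha$.
\end{theorem}

We turn to alternatives. As in the proofs of DP and in
\citet[Theorem~3.3]{DF}, consistency of $\phi_n$ means that its power tends to one
at every level, that is, $S_n\to\infty$ in probability. Taking $J=\{\ell\}$ in
\eqref{eq:s} shows that this holds as soon as one of the $m$ studentized logrank
statistics tends to $+\infty$.

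By a \emph{local alternative} at a null configuration $(F_0,G_1,G_2)$ satisfying
(A3) we mean that the censoring is unchanged and that, for large $n$, the
cumulative hazards are given by
\begin{equation}\label{eq:local}
\dd A_{j,n}=(1+\lambda_nv_{j,n})\dd A_0\qquad(j=1,2).
\end{equation}
The functions $v_{j,n}$ are measurable, uniformly bounded and converge pointwise to
limits $v_j$. The local alternatives of DP in the direction of a continuous
function $w$ are the special case
\begin{equation}\label{eq:DP}
v_{j,n}=(z_j-n_1/n)\,w(F_0).
\end{equation}
The second theorem contains the two power statements of their Theorem~6.

\begin{theorem}[Fixed and local alternatives]\label{th:alt}
(a) If $\phi_n$ is consistent for a fixed alternative, then $E\phi_n^*\to1$ under
that alternative.\\
(b) Under every local alternative \eqref{eq:local}, $E|\phi_n^*-\phi_n|\to0$.
\end{theorem}

\subsection{Admissibility}

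For admissibility, the group indicator $z_j$ has to be centered at the share of
group~1 among those at risk. We therefore replace \eqref{eq:DP} by
\begin{equation}\label{eq:adj}
v_{j,n}=(z_j-p_n)\,w(F_0),\qquad p_n=\frac{n_1\bar G_1}{n_1\bar G_1+n_2\bar G_2},
\end{equation}
with $p_n=n_1/n$ where the denominator vanishes. This is the familiar centering of
the efficient score in the Cox model \citep{Begun}. Both families have the same
hazard difference $\lambda_nw(F_0)\dd A_0$, and they are identical if $G_1=G_2$.
Let $E_{\bbeta}$ denote expectation under \eqref{eq:adj} with $w=\bbeta^T\bw$, so
that $E_0$ refers to the null.

\begin{theorem}[Asymptotic admissibility]\label{th:adm}
Let $\varphi_n$ be tests with $\limsup E_0\varphi_n\le\alpha$ and
$\liminf E_{\bbeta}(\varphi_n-\phi_n)\ge0$ for all $\mathbf 0\ne\bbeta\ge0$. Then
$E_{\bbeta}|\varphi_n-\phi_n|\to0$ for all $\bbeta\ge0$. In particular, $\varphi_n$
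has strictly larger asymptotic power for no such $\bbeta$. The same holds with
$\phi_n^*$ in place of $\phi_n$.
\end{theorem}

\section{An example with unequal censoring}\label{sec:ex}

DP assert admissibility for the family \eqref{eq:DP} under arbitrary censoring.
This fails already for the ordinary logrank test.

\begin{proposition}\label{prop:ex}
Let $m=1$ and $w_1\equiv1$, and suppose that $G_1\ne G_2$ on a set of positive
$F_0$-measure. There are tests $\varphi_n$ with $E_0\varphi_n\to\alpha$ whose
limiting power under \eqref{eq:DP} with $w\equiv\beta$ exceeds that of $\phi_n$ and
$\phi_n^*$ for every $\beta>0$.
\end{proposition}

The argument of DP relies on a likelihood expansion for \eqref{eq:DP} with score
$\bT_n$ \citep[Lemma~A.1]{DF}. In the example, the actual score has a strictly
larger asymptotic variance than $\bT_n$. The level of the bootstrap test, its
consistency and its equivalence with $\phi_n$ are not affected.

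\section{Discussion}

The validity of the bootstrap comes down to identity \eqref{eq:key} below: the
multiplied counting processes $\xi_{j,i}N_{j,i}$ and the compensated counting
processes obey the same variance formula. Because every limit is taken
unconditionally, no subsequences or Lindeberg conditions appear. The fourth moments
of the multipliers and the bounded variation of the weights, both assumed by DP,
are never used. Boundedness of the weights is essential to this argument, and
unbounded weights would call for an additional tail estimate.

\appendix

\section{The proofs}

We repeatedly use that $n_j\lambda_n^2\to\kappa_j/(\kappa_1\kappa_2)$.

\subsection{Three lemmas}

Let $\Delta=\{\bb\in\R^m:\bb\ge0,\ \sum_\ell b_\ell=1\}$. For positive definite
$\bG$ define the signed root
\[
\rho(\bx,\bG)=\max_{\bb\in\Delta}\frac{\bb^T\bx}{(\bb^T\bG\bb)^{1/2}} .
\]
It is jointly continuous because $\Delta$ is compact. For singular $\bG$ put
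$\rho=s^{1/2}$.

\begin{lemma}\label{lem:root}
We have $s=\max(\rho,0)^2$. If $\bG$ is positive definite and
$\bT\sim N(\mathbf 0,\bG)$, the distribution function $H$ of $\rho(\bT,\bG)$ is
continuous and strictly increasing on $\R$, and $H(0)\le1/2$.
\end{lemma}

\begin{proof}
Let $\bG$ be positive definite and maximize $2\bb^T\bx-\bb^T\bG\bb$ over $\bb\ge0$.
Optimizing along each ray shows that the maximum is attained and equals
$\max(\rho,0)^2$. At a maximizer with support $J\neq\emptyset$ the partial
derivatives in $J$ vanish, so $\bb_J=\bG_J^{-1}\bx_J$ and the value is
$\bx_J^T\bG_J^{-1}\bx_J$. Conversely, each $J$ allowed in \eqref{eq:s} yields a
feasible $\bb$ with this value, and $\bb=\mathbf 0$ yields $0$. Hence the maximum
also equals $s$.

Along each line with direction $(1,\dots,1)$, the function $\rho(\cdot,\bG)$
increases strictly from $-\infty$ to $\infty$. Its level sets are therefore
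Lebesgue null by Fubini's theorem, and the preimages of open intervals are open and
non-empty. As $\bT$ has a positive density, $H$ is continuous and strictly
increasing. Finally, $\rho(\bx,\bG)\le0$ implies $x_1\le0$.
\end{proof}

For the next lemma $F_1$ and $F_2$ are fixed but need not be equal. Put
\[
y_j(t)=\kappa_jP(X_{j,1}\ge t),\qquad
\nu_j=\kappa_jP(X_{j,1}\in\cdot\,,\ \delta_{j,1}=1),\qquad
y=y_1+y_2,\qquad \nu=\nu_1+\nu_2 .
\]
By continuity, all observations lie in $\{y>0\}$ almost surely. Define $p=y_1/y$,
$F(t)=1-\exp(-\int_0^ty^{-1}\dd\nu)$ and
\begin{equation}\label{eq:Sigma}
\bh_j=(z_j-p)\bw(F),\qquad \bV=p(1-p)\bw(F)\bw(F)^T,\qquad
\bS=\frac1{\kappa_1\kappa_2}\int\bV\dd\nu .
\end{equation}
Under $H_=$ we have $\dd\nu_j=\kappa_j\bar G_j\dd F_0=y_j\dd A_0$. In that case
$\dd\nu_1=p\dd\nu$, $F=F_0$ on $\{y>0\}$, and \eqref{eq:Sigma} agrees with
\eqref{eq:Sigma0}.

\begin{lemma}\label{lem:plug}
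For $j=1,2$ we have $E|(\widehat\bh_j-\bh_j)(X_{j,1})|^2\to0$. Both
$\widehat\bS_n$ and $\widehat\bS_n^*$ tend in probability to $\bS$, which is
positive definite.
\end{lemma}

\begin{proof}
Realize the samples as initial segments of two i.i.d.\ sequences. By the
Glivenko--Cantelli theorem, almost surely $Y_j/n\to y_j$ and $N/n\to\nu[0,\cdot]$
uniformly. Fix such an outcome and any $t$ with $y(t)>0$. Then
$\widehat p(t)\to p(t)$ and
\[
-\log(1-\widehat F(t-))=\int_{[0,t)}-n\log(1-1/Y)\dd(N/n)\to\int_0^ty^{-1}\dd\nu,
\]
since the integrand converges uniformly on $[0,t]$ to the continuous function
$1/y$. We may take $t=X_{j,1}$. Thus $(\widehat\bh_j-\bh_j)(X_{j,1})$ and
$(\widehat\bV-\bV)(X_{j,1})$ tend to zero almost surely and, being bounded, in mean
square.

Subjects within a group are exchangeable. Replacing $\widehat\bV$ by $\bV$ in
$\widehat\bS_n$ or $\widehat\bS_n^*$ therefore causes an error of expected norm at
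most $\sum_jn_j\lambda_n^2E|(\widehat\bV-\bV)(X_{j,1})|\to0$. After this
replacement the law of large numbers gives the limit $\bS$.

Take $t$ as in (A3). On $[0,t]$ we have $0<p<1$ and $\dd F=(1-F)y^{-1}\dd\nu$, and
$F(t)>0$. If $\bb^T\bS\bb=0$, then $\bb^T\bw(F)=0$ holds $\nu$-almost everywhere on
$[0,t]$. Hence
$\int_0^{F(t)}(\bb^T\bw(u))^2\dd u=\int_0^t(\bb^T\bw(F))^2\dd F=0$, and (A2) gives
$\bb=\mathbf 0$.
\end{proof}

Under $H_=$ let $M_{j,i}(t)=N_{j,i}(t)-\int_0^tY_{j,i}\dd A_0$. Integrals in time
extend over $\{F_0<1\}$, where $A_0$ is finite. Call a process $K$
\emph{predictable} if $K(t)$ is a Borel function of $t$ and of the variables
$\min(X_{j,i},t)$ and $\delta_{j,i}\ind\{X_{j,i}<t\}$ of all subjects. The processes
$\widehat\bh_j$ are bounded and predictable.

\begin{lemma}\label{lem:iso}
Assume $H_=$. Let $K_{j,i}$ be bounded, real-valued and predictable, and put
$Z(t)=\sum_{j,i}\int_0^tK_{j,i}\dd M_{j,i}$. Then $EZ(\infty)=0$ and
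$EZ(\infty)^2=\sum_{j,i}E[\delta_{j,i}K_{j,i}(X_{j,i})^2]$.
\end{lemma}

\begin{proof}
Fix a subject $(j,i)$ and a predictable $K\ge0$. Let $K^\circ$ be $K$ computed with
$X_{j,i}$ replaced by $\infty$. Then $K^\circ$ is independent of this subject, and
$K^\circ(t)=K(t)$ for $t\le X_{j,i}$. Since
$P(X_{j,i}\in\mathrm dt,\,\delta_{j,i}=1)=P(X_{j,i}\ge t)\dd A_0(t)$, Fubini's
theorem gives
\[
E\int K\dd N_{j,i}=\int E[K^\circ(t)]\,P(X_{j,i}\ge t)\dd A_0(t)
=E\int KY_{j,i}\dd A_0 .
\]
Taking positive and negative parts, we get $E\int K\dd M_{j,i}=0$ for every
predictable $K$ that is dominated by an integrable random variable. In particular
$EZ(\infty)=0$ and $EA_0(X_{j,i})\le1$. The predictable process $Z(t-)$ is
dominated by a constant multiple of the integrable variable
$\sum_{j,i}(1+A_0(X_{j,i}))$. As there are no ties, pathwise integration by parts
gives
\[
Z(\infty)^2=2\sum_{j,i}\int Z(t-)K_{j,i}(t)\dd M_{j,i}(t)
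+\sum_{j,i}\delta_{j,i}K_{j,i}(X_{j,i})^2 ,
\]
and the first sum has mean zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:null}}

Since $\widehat\bh_1Y_1+\widehat\bh_2Y_2=\mathbf 0$, we have
$\bT_n=\lambda_n\sum_{j,i}\int\widehat\bh_j\dd M_{j,i}$. Define
\[
\bU_n=\lambda_n\sum_{j,i}\int\bh_j\dd M_{j,i},\qquad
\bU_n^*=\lambda_n\sum_{j,i}\xi_{j,i}\delta_{j,i}\bh_j(X_{j,i}).
\]
Lemma~\ref{lem:iso}, the orthonormality of the multipliers and Lemma~\ref{lem:plug}
yield
\begin{equation}\label{eq:key}
E|\bT_n-\bU_n|^2=E|\bT_n^*-\bU_n^*|^2
=\sum_{j=1}^2n_j\lambda_n^2\,
E\bigl[\delta_{j,1}|(\widehat\bh_j-\bh_j)(X_{j,1})|^2\bigr]\to0 .
\end{equation}

Let two stars indicate a second, independent set of multipliers. Then
$(\bU_n,\bU_n^*,\bU_n^{**})$ is $\lambda_n$ times a sum of independent, centered,
square integrable vectors whose law depends only on the group. Its three blocks are
uncorrelated, because the multipliers are centered. By Lemma~\ref{lem:iso} they have
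the same covariance matrix, which tends to
\[
\frac1{\kappa_1\kappa_2}\sum_{j=1}^2\int\bh_j\bh_j^T\dd\nu_j
=\frac1{\kappa_1\kappa_2}\int\bigl[(1-p)^2p+p^2(1-p)\bigr]\bw(F)\bw(F)^T\dd\nu=\bS .
\]
By the central limit theorem in each group and \eqref{eq:key},
$(\bT_n,\bT_n^*,\bT_n^{**})$ tends in distribution to three independent copies of
$\bT$. Put $R_n=\rho(\bT_n,\widehat\bS_n)$, and define $R_n^*$ and $R_n^{**}$
likewise. By Lemma~\ref{lem:plug} and continuous mapping, $(R_n,R_n^*,R_n^{**})$
tends in distribution to three independent copies of $R=\rho(\bT,\bS)$. In
particular $S_n\to S$ by Lemma~\ref{lem:root}.

Let $H$ be the distribution function of $R$ and
$H_n(x)=P(R_n^*\le x\mid\text{data})$. Since $H$ is continuous, every $x\in\R$
satisfies
\[
EH_n(x)\to H(x),\qquad E[H_n(x)^2]=P(R_n^*\le x,\ R_n^{**}\le x)\to H(x)^2 .
\]
Hence $H_n(x)\to H(x)$ in probability. By monotonicity, comparison on a finite grid
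gives $\sup_x|H_n(x)-H(x)|\to0$ in probability. For all $x\ge0$, including $x=0$,
the inequality $s\le x$ is equivalent to $\rho\le\sqrt x$. This proves
\eqref{eq:main}.

By Lemma~\ref{lem:root}, the equation $H(r)=1-\alpha$ has a unique solution, this
solution is positive, and $q=r^2$. As $H$ is strictly increasing, \eqref{eq:main}
implies $q_n^*\to q$ in probability. Finally $E\phi_n\to P(R>r)=\alpha$, and
\[
E|\phi_n^*-\phi_n|\le P(|q_n^*-q|>\varepsilon)+P(|S_n-q|\le\varepsilon).
\]
Let $n\to\infty$ and then $\varepsilon\downarrow0$, using $P(S=q)=0$.\qed

\subsection{Proof of Theorem \ref{th:alt}}

(a) The moments $E|\bT_n^*|^2\le n\lambda_n^2\max|\bw|^2$ are bounded, and
$\widehat\bS_n^*$ has a positive definite limit by Lemma~\ref{lem:plug}. So $S_n^*$
is bounded in probability. The same is true of $q_n^*$, since Markov's inequality
gives
\[
P(q_n^*>c)=P\bigl\{P(S_n^*>c\mid\text{data})>\alpha\bigr\}\le P(S_n^*>c)/\alpha .
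\]
Thus $S_n\to\infty$ in probability implies $P(S_n>q_n^*)\to1$.

(b) For large $n$, the law of the data under \eqref{eq:local} has a density $L_n$
with respect to the null law, given by
\[
\log L_n=\sum_{j,i}\Bigl[\delta_{j,i}\log\bigl(1+\lambda_nv_{j,n}(X_{j,i})\bigr)
-\lambda_n\int v_{j,n}Y_{j,i}\dd A_0\Bigr].
\]
Expanding the logarithm, we obtain under the null
\begin{align}
\log L_n&=\lambda_n\sum_{j,i}\int v_{j,n}\dd M_{j,i}
-\frac{\lambda_n^2}2\sum_{j,i}\delta_{j,i}v_{j,n}(X_{j,i})^2+O(n\lambda_n^3)\notag\\
&=\lambda_n\sum_{j,i}\int v_j\dd M_{j,i}-\frac{\sigma^2}2+o_P(1),\qquad
\sigma^2=\frac1{\kappa_1\kappa_2}\sum_{j=1}^2\int v_j^2\dd\nu_j.\label{eq:lan}
\end{align}
Here $v_{j,n}$ was replaced by $v_j$ using Lemma~\ref{lem:iso} and bounded
convergence, and the law of large numbers was applied to the second sum. By the
central limit theorem, $\log L_n\to N(-\sigma^2/2,\sigma^2)$ in distribution. So
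$L_n$ and its limit in distribution both have mean one. Non-negative variables that
converge in distribution, and whose means converge to the finite mean of the limit,
are uniformly integrable \citep[Theorem~3.6]{Bill}. Hence $(L_n)$ is uniformly
integrable under the null. For statistics $0\le D_n\le1$ it follows that
\begin{equation}\label{eq:contig}
E_0D_n\to0\quad\Longrightarrow\quad E_0[D_nL_n]\to0 .
\end{equation}
By Theorem~\ref{th:null} this applies to $D_n=|\phi_n^*-\phi_n|$.\qed

\subsection{Proof of Theorem \ref{th:adm}}

Let $B=\{\bb\ge0:\bb^T\bS\bb=1\}$, so that $\rho(\bx,\bS)=\max_{\bb\in B}\bb^T\bx$.
Recall that $\phi_n=\ind\{R_n>r\}$. Fix $\bb\in B$ and $u,\varepsilon>0$, and take
$\bbeta=u\bb$. For the family \eqref{eq:adj} we have $v_j=\bbeta^T\bh_j$ on
$\{y>0\}$. So \eqref{eq:lan} and \eqref{eq:key} give, under the null,
\[
\log L_n=u\,\bb^T\bT_n-u^2/2+o_P(1).
\]
Also $\bb^T\bT_n\le\rho(\bT_n,\bS)=R_n+o_P(1)$. Put
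$c=\exp\{u(r+\varepsilon)-u^2/2\}$. Outside an event of vanishing null probability,
we thus have $L_n\le c$ on $\{\phi_n=0\}$ and $L_n\ge ce^{u\varepsilon}$ on
$\{\bb^T\bT_n>r+3\varepsilon\}$. The power assumption and \eqref{eq:contig} now give
\[
ce^{u\varepsilon}\limsup E_0\bigl[(1-\varphi_n)\ind\{\bb^T\bT_n>r+3\varepsilon\}\bigr]
\le\limsup E_{\bbeta}(1-\varphi_n)\le\limsup E_{\bbeta}(1-\phi_n)\le c .
\]
Cancel $c$, and let $u\to\infty$ and then $\varepsilon\downarrow0$. As $\bb^T\bT_n$
is asymptotically standard normal, we obtain
$E_0[(1-\varphi_n)\ind\{\bb^T\bT_n>r\}]\to0$ for each $\bb\in B$.

Let $\bb_1,\bb_2,\dots$ be dense in $B$. For every $k$, the portmanteau theorem
then gives
\[
\limsup E_0[(1-\varphi_n)\phi_n]\le P\Bigl(R\ge r\ge\max_{\ell\le k}\bb_\ell^T\bT\Bigr).
\]
The right side decreases to $P(R=r)=0$ as $k\to\infty$. Since
$|\varphi_n-\phi_n|=\varphi_n-\phi_n+2(1-\varphi_n)\phi_n$, the level assumption
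yields $E_0|\varphi_n-\phi_n|\to0$. By \eqref{eq:contig} this holds under every
$E_{\bbeta}$. Theorem~\ref{th:alt}(b) transfers the statement to $\phi_n^*$.\qed

\subsection{Proof of Proposition \ref{prop:ex}}

Here $\bT_n=T_n$ and $\bS=\Sigma=\int\psi\dd F_0$ are scalars, and
$r=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.
Let $W_n=\lambda_n\sum_{j,i}(z_j-\kappa_1)M_{j,i}(\infty)$. By \eqref{eq:key},
Lemma~\ref{lem:iso} and the central limit theorem, $(T_n,W_n)$ tends under the null
to a centered normal pair $(T,W)$ with $\operatorname{var}T=\Sigma$ and
\begin{align*}
\operatorname{cov}(T,W)&=\frac1{\kappa_1\kappa_2}\sum_j\int(z_j-p)(z_j-\kappa_1)\dd\nu_j
=\frac1{\kappa_1\kappa_2}\int p(1-p)\dd\nu=\Sigma,\\
I=\operatorname{var}W&=\int(\kappa_2\bar G_1+\kappa_1\bar G_2)\dd F_0
=\Sigma+\int\frac{\kappa_1\kappa_2(G_1-G_2)^2}{\kappa_1\bar G_1+\kappa_2\bar G_2}\dd F_0
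>\Sigma .
\end{align*}
The tests $\varphi_n=\ind\{W_n>r\sqrt I\}$ satisfy $E_0\varphi_n\to\alpha$. For
\eqref{eq:DP} with $w\equiv\beta$, the expansion \eqref{eq:lan} reads
$\log L_n=\beta W_n-\beta^2I/2+o_P(1)$. By uniform integrability, the limit law of
$(T_n,W_n)$ under this alternative is the law of $(T,W)$ reweighted by
$e^{\beta W-\beta^2I/2}$. This shifts the mean to $(\beta\Sigma,\beta I)$ and
preserves the covariance. Moreover, $\widehat\bS_n\to\Sigma$ still holds by
\eqref{eq:contig}. The limiting power of $\varphi_n$ is therefore
$\Phi(\beta\sqrt I-r)$. That of $\phi_n$, and by Theorem~\ref{th:alt}(b) of
$\phi_n^*$, is the smaller number $\Phi(\beta\sqrt\Sigma-r)$.\qed

\end{document}
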